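\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=0.9in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newcommand{\Y}{\mathbb Y}
\newcommand{\R}{\mathbb R}
\newcommand{\FF}{\mathcal F}
\newcommand{\RR}{\mathcal R}
\newcommand{\VV}{\mathcal V}
\newcommand{\LL}{\mathcal L}
\newcommand{\PP}{\mathcal P}
\newcommand{\KK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}

\title{Heterogeneous Influence in Networked Time Series:\\ Minimax Rates and a $\log\log N$ Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Network autoregressions separate influence from latent homophily by differencing out a node-specific intercept. When latent traits also govern each node's influence coefficient, existing methods rely on long series. We determine how long the series must be. Our model is stable, has a common momentum parameter and starts near equilibrium. Given the past, its errors are independent across nodes, with bounded densities and fourth moments. On every undirected network with $N$ non-isolated nodes and mean degree $\bar n$, a sequential instrumental variable estimator attains the minimax rate $\sqrt{\bar n/(NT)}$ for the average influence once the number of periods satisfies $T\ge C\log\log N$. On every network of bounded degree, with the momentum known, the minimax rate for each fixed $T\ge2$ is $N^{-(2^{T-1}-1)/(2^T-1)}$. On the same networks, with the momentum known or not, the number of periods necessary and sufficient for root-$N$ estimation is $(1+o(1))\log_2\log N$ for the average influence, and of order $\log N$ for the long-run multiplier. The lower bounds on the number of periods use errors whose conditional shape depends on the past.
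\end{abstract}
\noindent{\bf Key Words:} {\it Homophily; Minimax rates; Networks; Random coefficients; Social influence.}

\section{Introduction}
Social media platforms and school surveys follow many connected individuals for a few periods. A central use of such data is to learn how strongly people respond to their neighbours. The obstacle is homophily: unobserved traits shape both links and responses, so that neighbours resemble one another even when nobody responds to anybody \citep{ST11}.

Let $Y_{i,t}$ be the response of node $i=1,\dots,N$ at time $t=0,\dots,T$. Let $A=(A_{ij})$ be the adjacency matrix, $n_i=\sum_jA_{ij}$ the degree, and $x_{i,t}=n_i^{-1}\sum_jA_{ij}Y_{j,t}$ the neighbour average. Building on \citet{Zhu17} and \citet{MS23}, \citet{WL23} introduced the random graph-based autoregressive model (RGAM)
\begin{equation}\label{rgam}
Y_{i,t+1}=\alpha Y_{i,t}+\beta x_{i,t}+\tilde f(C_i,U_i)+\epsilon_{i,t+1}.
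\end{equation}
Here $C_i$ is a latent trait that also generates the network, $U_i$ is a covariate and $\tilde f$ is unknown. They removed $\tilde f$ by differencing, and estimated the \emph{momentum} $\alpha$ and the \emph{influence} $\beta$ with instruments of the type proposed by \citet{AH81}.

In \eqref{rgam}, a trait can change a person's baseline but cannot make that person more susceptible. We drop this restriction and study
\begin{equation}\label{model}
Y_{i,t+1}=\alpha Y_{i,t}+\beta_ix_{i,t}+f_i+\epsilon_{i,t+1},\qquad 0\le t\le T-1.
\end{equation}
Both $\beta_i$ and $f_i$ may depend on the traits and on the network in any way. We impose no smoothness or group structure on them. With $W=(A_{ij}/n_i)$ and $G_1=\alpha I+\diag(\beta_1,\dots,\beta_N)W$, our targets are
\[
\bar\beta=\frac1N\sum_{i=1}^N\beta_i,\qquad \tau=\frac1N\one^\top(I-G_1)^{-1}\one .
\]
The \emph{average influence} $\bar\beta$ is the one-period change in the mean response when every neighbour average rises by one. The \emph{multiplier} $\tau$ is the long-run change in the mean response when every $f_i$ rises by one.

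Pooling does not in general recover $\bar\beta$. Even with $\alpha$ known, the stationary moment condition with instrument $x_{i,t-1}$ is solved by an average of the $\beta_i$ with weights $E(x_{i,t}-x_{i,t-1})^2$, and these weights vary with the position of the node. Fitting each node separately leaves a short-series bias that averaging over nodes does not remove. We ask how well $\bar\beta$ and $\tau$ can be estimated when $T$ is far smaller than $N$.

\subsection{Literature review}
\citet{ZP20} and \citet{CFZ23} let the coefficients of a network autoregression vary across groups. The model closest to \eqref{model} is that of \citet{YSM21}, who allow node-specific momentum and influence, and correlated errors. Their theory has $T\to\infty$, with $N\le T$ for least squares and a ridge version for $N>T$. \citet{CCSY25} also use long series to treat heterogeneous spatial dynamic panels. For fixed $T$, \citet{KP20} and \citet{BC26} estimate spatial panels with common slopes.

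Short panels with unit-specific slopes have mainly been studied for independent units. With strictly exogenous regressors, the mean slope is root-$N$ estimable under regularity conditions when there are enough periods \citep{Ch92,AB12}. \citet{GP12} treat the irregular case with as many periods as coefficients, by trimming units whose regressors barely move; see also \citet{SU21}. A neighbour average is not strictly exogenous, because neighbours respond to the node's past. For general regressors with such feedback, the mean slope need not be identified \citep{Ch22}, and \citet{Lee26} derives bounds for it. \citet{TY26} and \citet{BP26} give fixed-$T$ results for random coefficients under other restrictions. \citet{Bon26} surveys the area and names feedback in networks as a direction for research.

\subsection{Contributions}
Our results hold under the assumptions of Section \ref{sec:ass}: an undirected network without isolated nodes, stable dynamics started near equilibrium, and errors that, given the past, are independent across nodes with bounded densities and fourth moments.

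First, on every such network we estimate $\bar\beta$ at the rate $\sqrt{\bar n/(NT)}$ as soon as $T\ge C\log\log N$, where $\bar n$ is the mean degree. This rate cannot be improved even if $\alpha$ and all $f_i$ are known and the errors are i.i.d.\ Gaussian.

Second, for networks of bounded degree and known $\alpha$, we find the minimax rate at every fixed length. For $T=2,3,4,\dots$ it is
\[
N^{-1/3},\quad N^{-3/7},\quad N^{-7/15},\quad\dots,\quad N^{-(2^{T-1}-1)/(2^T-1)},\quad\dots
\]
Thus three observations per node give consistency despite feedback, yet no fixed number gives the root-$N$ rate. The threshold for that rate is $T=(1+o(1))\log_2\log N$, whether or not $\alpha$ is known.

Third, on networks of bounded degree, order $\log N$ periods are necessary and sufficient for root-$N$ estimation of $\tau$, a nonlinear function of all the coefficients. The lower bounds in the second and third results use errors whose conditional shape depends on the past. We do not claim them for i.i.d.\ errors.

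The method rests on the fact that a shock needs one period to reach a neighbour. The change in the neighbour average is therefore a valid instrument for its own differenced equation, and so is any function of it. Related orthogonality underlies the quadratic moments of \citet{KP20}. With one differenced equation, our estimator is a smoothed form of the trimmed estimator of \citet{GP12}. The gain comes from carrying the trimmed weight forward in time while squaring the trimming level. The main technical work is to show that no estimator does better.

Several tools are borrowed. Stick-breaking weights appear in \citet{Had21}. The weights for estimating $\alpha$ are Kaczmarz projections, in the spirit of the online debiasing of \citet{DMST18}. The estimator of $\tau$ uses a residual-pushing identity like that of \citet{ACL06}. Lemma \ref{lem:var} is a discrete analogue of a variance calculation in \citet{St81}, and the lower bound for $\tau$ uses moment matching as in \citet{CL11}. Doubly exponential exponents of the same form arise in batched bandits \citep{PRCS16,GHRZ19}, although our lower bound has a different proof.

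\subsection{Notations and organization of the paper}
We condition throughout on the network and the traits, so that $A$, $\beta_i$ and $f_i$ are fixed. Write $\Y_t=(Y_{1,t},\dots,Y_{N,t})^\top$, $\mathbf f=(f_1,\dots,f_N)^\top$, $\FF_t=\sigma(\Y_0,\dots,\Y_t)$, $\bar n=N^{-1}\sum_in_i$ and $n_{\max}=\max_in_i$. We write $i\sim j$ if $A_{ij}=1$. The first difference is $\Delta$, the Euclidean norm is $|\cdot|$, and $\|X\|_p=(E|X|^p)^{1/p}$. Positive constants $c,C$ may change between lines. They depend only on the constants $M,\rho,\eta$ introduced below, and also on $D$ in statements that assume $n_{\max}\le D$.

Section \ref{sec:est} defines the estimators and Section \ref{sec:ass} states the assumptions. Section \ref{sec:res} contains the theorems and Section \ref{sec:con} concludes. The proofs are in the Appendix.

\section{Estimation Method}\label{sec:est}
Below, $M$ bounds the error densities and $\rho<1$ bounds $|\alpha|+|\beta_i|$.

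\subsection{Estimation of $\bar\beta$ given $\alpha$}
Differencing \eqref{model} gives
\begin{equation}\label{diff}
\Delta Y_{i,t+1}-\alpha\Delta Y_{i,t}=\beta_i\Delta x_{i,t}+\epsilon_{i,t+1}-\epsilon_{i,t},\qquad 1\le t\le T-1.
\end{equation}
Given $\FF_{t-1}$, the increment $\Delta x_{i,t}$ depends only on the errors of the neighbours of $i$. Dividing \eqref{diff} by $\Delta x_{i,t}$ would thus estimate $\beta_i$ without bias, were the ratio integrable. We use the ratio when its denominator is not too small, and otherwise postpone part of the task.

Put $S_{i,t}=\sqrt{n_i}\,\Delta x_{i,t}$, $\omega(u)=u/\max(1,u^2)$ and $\phi(u)=u\omega(u)=\min(u^2,1)$. A \emph{schedule} is a deterministic sequence $(\lambda_t,p_t)\in[0,1]\times(0,1]$, $1\le t\le T-1$. With $h_t=p_t/(3M)$ and $r_{i,0}=1$, define instruments $Z_{i,t}$ and unspent weights $r_{i,t}$ by
\begin{equation}\label{inst}
Z_{i,t}=\lambda_tr_{i,t-1}\frac{\sqrt{n_i}}{h_t}\,\omega\Big(\frac{S_{i,t}}{h_t}\Big),\qquad
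r_{i,t}=r_{i,t-1}-Z_{i,t}\Delta x_{i,t}=r_{i,t-1}\Big\{1-\lambda_t\phi\Big(\frac{S_{i,t}}{h_t}\Big)\Big\}.
\end{equation}
For a candidate momentum $a$, set
\[
\hat\beta_i(a)=\sum_{t=1}^{T-1}Z_{i,t}(\Delta Y_{i,t+1}-a\Delta Y_{i,t}),\qquad \hat\beta(a)=\frac1N\sum_{i=1}^N\hat\beta_i(a).
\]
We use two schedules, each starting after a time $t_0\ge0$. At times not listed, $(\lambda_t,p_t)=(0,1)$.
\begin{description}
\item[Schedule A.] For some $\delta\in(0,1)$ and $1\le k\le T-1-t_0$, take $\lambda_{t_0+k}=1$ and $p_{t_0+k}=\delta^{2^{k-1}}/2$.
\item[Schedule B.] Let $m=\lfloor(T-1)/3\rfloor\ge t_0$. For $1\le k\le m$, take
\[
\lambda_{t_0+k}=\frac4{m+4-k},\quad p_{t_0+k}=\frac12,\qquad \lambda_{t_0+m+k}=1,\quad p_{t_0+m+k}=\exp\{-(6/5)^{k-1}\}.
\]
\end{description}
Schedule A is designed for bounded degrees. Schedule B first spreads the weight over many periods and then removes the remainder, slowly enough to work for all degrees.

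\subsection{Estimation of $\alpha$}\label{sec:alpha}
Let $t_0=JK$, and divide the first $t_0$ periods into $J$ blocks of length $K$. Fix a node $i$ and a block starting at $s\in\{0,K,\dots,(J-1)K\}$. Put
\[
X_t=\big(1,\ Y_{i,t}-Y_{i,s},\ \sqrt{n_i}(x_{i,t}-x_{i,s})\big)^\top,\qquad e_s=(0,1,0)^\top,
\]
and for $s<t\le s+K$ compute
\begin{equation}\label{kacz}
w_{i,t}=e_{t-1}^\top X_t/|X_t|^2,\qquad e_t=e_{t-1}-w_{i,t}X_t.
\end{equation}
Then add the first coordinate of $e_{s+K}$ to $w_{i,s+K}$, which makes the weights in the block sum to zero. Define
\[
(Q_i,V_i,g_i)=\frac1J\sum_{t=1}^{t_0}w_{i,t}\,(Y_{i,t+1},\,Y_{i,t},\,x_{i,t}).
\]
Up to noise, $Q_i=\alpha V_i+\beta_ig_i$, and the weights drive $V_i$ towards one and $g_i$ towards zero. We let $\hat\alpha$ solve the linear equation
\begin{equation}\label{alphahat}
\sum_{i=1}^N\{Q_i-aV_i-g_i\hat\beta_i(a)\}=0,
\end{equation}
with $\hat\alpha=0$ if there is no unique solution. The feasible estimator of $\bar\beta$ is $\hat\beta(\hat\alpha)$.

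\subsection{Estimation of $\tau$}\label{sec:tau}
Compute $\hat\alpha$ from $\Y_0,\dots,\Y_{t_1}$ and let $a$ be its projection on $[-\rho,\rho]$. Fix small constants $\lambda,h>0$ and put $u_0=\one$. For $l=1,\dots,m$, with $t=t_1+2l-1$, set
\begin{equation}\label{push}
\begin{aligned}
\nu_{i,l}&=\frac{\lambda u_{i,l-1}\sqrt{n_i}}{(1-a)h}\,\omega\Big(\frac{S_{i,t}}h\Big)(\Delta Y_{i,t+1}-a\Delta Y_{i,t}),\\
u_{i,l}&=\{1-\lambda\phi(S_{i,t}/h)\}u_{i,l-1}+(W\nu_l)_i .
\end{aligned}
\end{equation}
The estimator is $\hat\tau=(1-a)^{-1}(1+N^{-1}\sum_{l=1}^m\one^\top\nu_l)$. Here $u_{i,l}$ is the part of a hypothetical rise in $x_i$ whose effect has not yet been measured. Each step measures the effect of a fraction of it, records that effect and passes it to the neighbours.

\section{Theoretical Assumptions}\label{sec:ass}
\subsection{Assumptions on the network}
\begin{assumption}[Network]\label{a:net}
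The graph is simple and undirected, has $N\ge3$ nodes, and has no isolated node.
\end{assumption}
No connectivity, spectral gap or generating model is required. The results apply conditionally to any realization of a graphon model that satisfies this assumption.

\subsection{Assumptions on the time series}
Fix $M\ge2$ and $\rho\in[1/2,1)$.
\begin{assumption}[Errors]\label{a:err}
Given $\FF_{t-1}$, the errors $\epsilon_{1,t},\dots,\epsilon_{N,t}$ are independent. Each has conditional mean zero, conditional fourth moment at most $M^4$, and a conditional density bounded by $M$.
\end{assumption}
The error laws may vary across nodes and with the whole past, so conditional heteroskedasticity is allowed. Contemporaneous common shocks are excluded.

\begin{assumption}[Stability]\label{a:stab}
We have $|\alpha|+\max_i|\beta_i|\le\rho$. With $\tilde\Y_t=\Y_t-(I-G_1)^{-1}\mathbf f$,
\[
\max_i\|\tilde Y_{i,0}\|_4\le M,\qquad \frac1N\sum_{i=1}^Nn_iE(W\tilde\Y_0)_i^2\le M^2 .
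\]
\end{assumption}
By the proof of Lemma \ref{lem:mom}, the stationary solution with i.i.d.\ errors satisfies both inequalities on every network, provided $M\ge\|\epsilon_{1,1}\|_4/(1-\rho)$. The assumptions therefore cover the stationary RGAM with a bounded error density. They contain no rank condition.

\section{Asymptotic Results}\label{sec:res}
For a network satisfying Assumption \ref{a:net}, let $\PP$ be the set of models \eqref{model} satisfying Assumptions \ref{a:err} and \ref{a:stab}. Fix $\eta\in(0,1/4]$. For a target $\psi$, define the minimax error
\[
\RR_T(\psi)=\inf\Big\{r:\ \sup_{P\in\PP}P(|\hat\psi-\psi|>r)\le\eta\ \text{ for some }\hat\psi=\hat\psi(A,\Y_0,\dots,\Y_T)\Big\}.
\]
This is the half-length of the shortest fixed-length confidence interval with uniform coverage $1-\eta$. Let $\RR^\circ_T(\psi)\le\RR_T(\psi)$ be the same quantity when the estimator is also given the true $\alpha$. Both refer to the given network, so the lower bounds below hold network by network.

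\subsection{The optimal rate for $\bar\beta$ on every network}
\begin{theorem}\label{thm:all}
Under Assumptions \ref{a:net}--\ref{a:stab}, if $T\ge C\log\log N$, then
\[
c\sqrt{\frac{\bar n}{NT}}\le\RR_T^\circ(\bar\beta)\le\RR_T(\bar\beta)\le C\sqrt{\frac{\bar n}{NT}},\qquad \RR_T(\alpha)\le\frac C{\sqrt{NT}}.
\]
The upper bounds are attained by $\hat\beta(\hat\alpha)$ and $\hat\alpha$ with Schedule B, a large constant $K$ and $J=\lfloor m/K\rfloor$.
\end{theorem}
The network enters only through its mean degree, however unequal the degrees are. The rate is $(NT)^{-1/2}$ when $\bar n$ is bounded and $T^{-1/2}$ for dense networks.

\subsection{The exact rate for $\bar\beta$ in short series}
Define
\[
\kappa_T=\frac{2^{T-1}-1}{2^T-1}=\frac12-\frac1{2(2^T-1)}.
\]
\begin{theorem}\label{thm:exact}
Under Assumptions \ref{a:net}--\ref{a:stab}, if $n_{\max}\le D$, then for every $T\ge2$,
\[
e^{-CT^2}N^{-\kappa_T}\le\RR_T^\circ(\bar\beta)\le CN^{-\kappa_T}.
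\]
The upper bound is attained by $\hat\beta(\alpha)$ with Schedule A, $t_0=0$ and $\delta=N^{-1/(2^T-1)}$.
\end{theorem}
As the dependence on $T$ is explicit, we can locate the root-$N$ threshold. Estimating $\alpha$ adds only a bounded number of periods to the sufficient length.

\begin{theorem}\label{thm:thr}
Let Assumptions \ref{a:net}--\ref{a:stab} hold and $n_{\max}\le D$.
\begin{enumerate}
\item[(i)] If $T\ge\log_2\log N+C$, then $\RR_T(\bar\beta)\le CN^{-1/2}$.
\item[(ii)] If $N\to\infty$ and $2\le T\le\log_2\log N-3\log_2\log\log N$, then $N^{1/2}\RR_T^\circ(\bar\beta)\to\infty$.
\end{enumerate}
\end{theorem}
\begin{Remark}\label{rem:smooth}
For any fixed $s$, part (ii) remains true if each conditional error density must be supported on an interval, inside which its first $s$ derivatives are bounded by one.
\end{Remark}

\subsection{The number of periods needed for $\tau$}
\begin{theorem}\label{thm:tau}
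Let Assumptions \ref{a:net}--\ref{a:stab} hold and $n_{\max}\le D$. If $T\ge C\log N$, then $\RR_T(\tau)\le CN^{-1/2}$. Conversely, $\RR_T^\circ(\tau)\ge e^{-CT}$ for every $T\ge2$.
\end{theorem}
In the RGAM, $\tau=1/(1-\alpha-\beta)$ is no harder to estimate than $(\alpha,\beta)$. With heterogeneous influence, root-$N$ estimation of $\tau$ takes exponentially more periods than that of $\bar\beta$. The reason is that a shock can pass back and forth along an edge, which brings in all powers of $\beta_i$.

\section{Conclusion}\label{sec:con}
Under Assumptions \ref{a:net}--\ref{a:stab}, latent traits may govern both the baseline and the susceptibility of each node, and the average influence is still estimable at the optimal rate from order $\log\log N$ periods. For bounded degrees, this length cannot be reduced.

Several questions remain. The upper bound for fixed $T$ requires $\alpha$ to be known, and we have not determined the fixed-$T$ rate when it is unknown. Errors that are i.i.d.\ over time may permit shorter series. Common shocks and node-specific momentum are outside our model. Finally, the results concern rates. We have not optimized the constants or studied the estimators numerically, and practical confidence intervals will need a distribution theory.

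\appendix
\numberwithin{equation}{section}
\section{Appendix}
\subsection{Notations}
For a schedule, put $q_0=1$ and
\[
q_t=\prod_{s\le t}\{1-\lambda_s(1-p_s)\},\qquad
\VV=\sum_t\lambda_t^2q_{t-1}\min\Big(\frac{n_{\max}}{p_t},\frac1{p_t^4}\Big),\qquad
\LL=\sum_t\lambda_tq_{t-1}^{3/4}\log\frac e{p_t}.
\]
These control the bias, the variance and the sensitivity to $\alpha$. Let $\xi_i=\sum_tZ_{i,t}(\epsilon_{i,t+1}-\epsilon_{i,t})$ and $H_i=\sum_tZ_{i,t}\Delta Y_{i,t}$. By \eqref{diff} and \eqref{inst},
\begin{equation}\label{dec}
\hat\beta_i(a)=\beta_i-\beta_ir_{i,T-1}+\xi_i-(a-\alpha)H_i.
\end{equation}
For variables indexed by nodes, $\bar E$ denotes $N^{-1}\sum_iE$.

When $n_{\max}\le D$, a greedy choice gives $N'\ge N/(4D^3)$ nodes at mutual distance at least four. We call them \emph{centres}. A centre and its neighbours form a \emph{star}. Distinct stars are disjoint and no edge joins them.

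\subsection{Proofs}
\noindent\textbf{Proof of Theorem \ref{thm:all}.}
The lower bound is Lemma \ref{lem:test}(a). For the upper bounds we evaluate Schedule B.

At time $t=t_0+k$ of the first phase, write $j=m+4-k$. Then $\lambda_t=4/j$, the factor in $q_t$ is $(j-2)/j$, and
\[
q_{t-1}=\frac{j(j-1)}{(m+2)(m+3)}\le\frac{j^2}{m^2}.
\]
This phase contributes at most $256/m$ to $\VV$ and at most $C\sum_{j\le m+3}j^{-1}(j/m)^{3/2}\le C$ to $\LL$. It ends with $q_{t_0+m}\le6/m^2$.

In the second phase, summing the geometric series in the exponent gives $q_{t-1}=q_{t_0+m}e^5p_t^5$. This phase contributes at most $Cm^{-2}\sum p_t\le Cm^{-2}$ to $\VV$ and at most $C$ to $\LL$. Moreover $q_{T-1}\le C\exp\{-5(6/5)^m\}$, which is at most $(NT)^{-1/2}$ when $T\ge C\log\log N$.

Thus $\VV\le C/T$, and $\LL$ is bounded by an absolute constant. Take $K=K_0$ from Proposition \ref{prop:alpha}. Then $J\ge cT$, and that proposition gives both upper bounds. \hfill$\Box$

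\medskip
\noindent\textbf{Proof of Theorem \ref{thm:exact}.}
For Schedule A,
\begin{equation}\label{schedA}
q_{t_0+k}=2^{-k}\delta^{2^k-1},\qquad \VV\le D\sum_{k\ge1}2^{2-k}/\delta=4D/\delta .
\end{equation}
Take $t_0=0$ and $\delta=N^{-1/(2^T-1)}$. By \eqref{dec} and Proposition \ref{prop:stick},
\[
E|\hat\beta(\alpha)-\bar\beta|\le\delta^{2^{T-1}-1}+C(N\delta)^{-1/2}\le CN^{-\kappa_T}.
\]
Markov's inequality gives the upper bound.

For the lower bound we build two priors on $\PP$. If a neighbour average stays at $x$, moving $(f_i,\beta_i)$ in the direction $(-x,1)$ leaves the conditional mean unchanged. We make such a move along paths on which the neighbour average changes less and less. The difficulty is to preserve the conditional mean restrictions at every node. Step II does this at the level of polynomials in the parameters, and Step III turns the result into actual models.

Set $\alpha=0$, $\Y_0=0$, and $\beta_i=0$ except at the centres. Nodes outside the stars have i.i.d.\ uniform responses on $[-1,1]$. Distinct stars are independent, so it is enough to describe one.

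Suppose its centre has $d\le D$ neighbours. Write its responses as $y_t=(y_{t,0},v_t)\in[-1,1]^{d+1}$, where coordinate $0$ is the centre and $v_t=(y_{t,1},\dots,y_{t,d})$. Let $x_t$ be the mean of the entries of $v_t$. The parameter is $\theta=(f,\beta,g)\in\R^{d+2}$, where $(f,\beta)$ belongs to the centre and $g$ lists the intercepts of its neighbours. The model requires the conditional mean of $y_t$ to be
\[
\mu_t(\theta)=(f+\beta x_{t-1},\,g).
\]
Densities are taken with respect to the uniform probability measure. We write $\av{\cdot}_{t,k}$ for the uniform average over $y_{t,k}$, $\av{\cdot}_t$ for that over $y_t$, and $\av{\cdot}$ for that over all variables. Put $n=(d+1)T$ and $n'=(d+2)n$. The Fourier norm $\|\cdot\|_{\mathrm F}$ is defined before Lemma \ref{lem:sep}.

\textbf{Step I. Kernels.}
Let $\KK_0$ be an infinitely differentiable probability density on $\R$ supported in $[-1,1]$, and set
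\[
\KK(u)=\sum_{j=1}^{n'+1}(-1)^{j-1}\binom{n'+1}j\frac{n'+1}j\,\KK_0\Big(\frac{(n'+1)u}j\Big).
\]
The sum $\sum_{j\ge1}(-1)^{j-1}\binom{n'+1}jj^l$ equals $1$ for $l=0$ and $0$ for $1\le l\le n'$. Hence $\KK$ is supported in $[-1,1]$, integrates to one, and has vanishing moments of orders $1,\dots,n'$.

Let $\ell=1/(2dT)$. For $h\in(0,1]$ and $v,v'\in\R^d$, with coordinate means $\bar v,\bar v'$, define
\[
k_h(v,v')=\frac{2^d}{d\,\ell^dh}\,\KK\Big(\frac{\bar v'-\bar v}{\ell h}\Big)\prod_{j=2}^d\KK\Big(\frac{v_j'-v_j}\ell\Big).
\]
On its support, $|\bar v'-\bar v|\le h$ and $\max_j|v'_j-v_j|\le2d\ell=1/T$. Suppose $\max_j|v_j|\le1-1/T$. Changing variables to the $d$ arguments of $\KK$ shows that
\begin{equation}\label{repro}
\av{k_h(v,\cdot)\pi(\cdot)}=\pi(v)\quad\text{for every polynomial $\pi$ of degree at most $n'$}.
\end{equation}
The coefficients defining $\KK$ have absolute sum at most $e^{CT}$, and the support of $k_h(v,\cdot)$ has measure at most $Ch$. So, for every $v$,
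\begin{equation}\label{kbound}
\|k_h(v,\cdot)\|_{\mathrm F}\le e^{CT}/h,\qquad\av{k_h(v,\cdot)^2}\le e^{CT}/h .
\end{equation}

\textbf{Step II. A perturbation acting on polynomials.}
In the rest of this proof, put $h_t=\delta^{2^{t-1}}$ for $1\le t<T$ and $h_T=1$. Then
\begin{equation}\label{scales}
\mathfrak h:=\prod_{t\le T}h_t=\delta^{2^{T-1}-1},\qquad \frac{h_s^2}{h_1\cdots h_s}=\delta\quad(1\le s<T).
\end{equation}
For $s\le t$ let $B_{s,t}=\prod_{r=1}^sk_{h_r}(v_{r-1},v_r)\prod_{r=s+1}^tk_1(v_{r-1},v_r)$. For a polynomial $\pi(\theta)$, define $\Lambda_0[\pi]=\partial_\beta\pi(0)$ and, for $1\le t\le T$,
\begin{equation}\label{Lambda}
\Lambda_t[\pi]=B_{t,t}(\partial_\beta\pi-x_{t-1}\partial_f\pi)
+\sum_{s=1}^{t-1}B_{s,t}(x_s-x_{s-1})\Big(\partial_f\pi+3\pi\sum_{r=s+1}^ty_{r,0}\Big).
\end{equation}
On the right, $\pi$ and its derivatives are evaluated at $\theta=(0,0,v_t)$. We claim that
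\begin{align}
\av{\Lambda_t[\pi]}_t&=\Lambda_{t-1}[\pi]&&\text{if }\deg\pi\le n',\label{cons}\\
\av{\Lambda_t[(y_{t,k}-\mu_{t,k})\pi]}_{t,k}&=0&&\text{for all $\pi$ and }0\le k\le d,\label{mart}\\
\av{\Lambda_T[1]^2}&\le e^{CT^2}\delta .\label{small}
\end{align}

To prove \eqref{cons}, note that $B_{s,t-1}\ne0$ forces the entries of $v_{t-1}$ to be at most $(t-1)/T$ in absolute value, so \eqref{repro} applies. Averaging therefore deletes the last kernel, replaces $v_t$ by $v_{t-1}$ and deletes $y_{t,0}$. For $t=1$ this gives $\Lambda_0$, since $x_0=0$. For $t\ge2$, the first term and the term $s=t-1$ add up to
\[
B_{t-1,t-1}\{\partial_\beta\pi-x_{t-1}\partial_f\pi+(x_{t-1}-x_{t-2})\partial_f\pi\},
\]
which is the first term of $\Lambda_{t-1}[\pi]$. The terms with $s<t-1$ give its remaining terms.

For \eqref{mart} with $k\ge1$, the factor $y_{t,k}-g_k$ does not involve $(f,\beta)$ and vanishes at $g=v_t$. For $k=0$, the factor $y_{t,0}-f-\beta x_{t-1}$ is annihilated by $\partial_\beta-x_{t-1}\partial_f$. The first term of \eqref{Lambda} is then proportional to $y_{t,0}$ and averages to zero. In each other term the last bracket becomes
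\[
y_{t,0}\,\partial_f\pi-\pi+3\pi y_{t,0}\sum_{r=s+1}^ty_{r,0},
\]
whose average over $y_{t,0}$ is $-\pi+\pi=0$.

Finally, $\Lambda_T[1]=3\sum_{s<T}B_{s,T}(x_s-x_{s-1})\sum_{r>s}y_{r,0}$, and $|x_s-x_{s-1}|\le h_s$ on the support of $B_{s,T}$. Integrating backwards in time with \eqref{kbound} gives $\av{B_{s,T}^2}\le e^{CT^2}/(h_1\cdots h_s)$. Now \eqref{scales} yields \eqref{small}.

\textbf{Step III. Two priors on $\PP$.}
Let $b=1/(24D)$ and $\Theta=\{0,b/n,\dots,b\}^{d+2}$. Let $l_\theta$, $\theta\in\Theta$, be the tensor-product Lagrange polynomials of this grid. They have degree at most $n'$. The absolute coefficients of each univariate factor sum to at most $\max_j2^n(n/b)^n/\{j!(n-j)!\}\le(4e/b)^n$. Put $m_{\theta,t}=\Lambda_t[l_\theta]$. By interpolation, \eqref{cons} and \eqref{kbound},
\begin{equation}\label{mprop}
\sum_\theta\pi(\theta)m_{\theta,t}=\Lambda_t[\pi]\ \ (\deg\pi\le n),\qquad
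\av{m_{\theta,t}}_t=m_{\theta,t-1},\qquad \|m_{\theta,t}\|_{\mathrm F}\le e^{CT^2}/\mathfrak h .
\end{equation}
The norm is taken in $y_t$, and its bound is uniform in the past.

Define the linear operators
\[
\Pi_{\theta,t,k}u=u-3y_{t,k}\av{(y_{t,k}-\mu_{t,k}(\theta))u}_{t,k},\qquad \Pi_{\theta,t}=\Pi_{\theta,t,0}\cdots\Pi_{\theta,t,d}.
\]
Suppose $\psi$ is a density of $y_{t,k}$ with $|\psi-1|\le1/10$. Then $\Pi_{\theta,t,k}\psi$ has integral one and mean $\mu_{t,k}(\theta)$. Since $|\mu_{t,k}|\le2b\le1/12$,
\begin{equation}\label{pos}
|\Pi_{\theta,t,k}\psi-1|\le\tfrac1{10}+3(\tfrac1{20}+\tfrac1{12})=\tfrac12 .
\end{equation}
Let $\gamma=e^{-C_1T^2}\mathfrak h$ for a large constant $C_1$, and define
\[
P^\pm_{\theta,0}=|\Theta|^{-1}\pm\gamma m_{\theta,0},\qquad
P^\pm_{\theta,t}=\Pi_{\theta,t}\big[P^\pm_{\theta,t-1}\pm\gamma(m_{\theta,t}-m_{\theta,t-1})\big].
\]
We have $\Lambda_0[1]=0$ and $\Lambda_0[\beta]=1$. So $P^+_{\cdot,0}$ and $P^-_{\cdot,0}$ are probability vectors with entries at least $1/(2|\Theta|)$, and their means of $\beta$ differ by $2\gamma$.

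We show by induction that $P^\pm_{\theta,t}\ge2^{-(d+1)t-1}/|\Theta|\ge e^{-CT}$. Write
\[
P^\pm_{\theta,t}/P^\pm_{\theta,t-1}=\Pi_{\theta,t}[1+u],\qquad u=\pm\gamma(m_{\theta,t}-m_{\theta,t-1})/P^\pm_{\theta,t-1}.
\]
By \eqref{mprop} and the induction hypothesis, $\av u_t=0$ and $\|u\|_{\mathrm F}\le e^{(C-C_1)T^2}$. For large $C_1$, Lemma \ref{lem:sep} writes $1+u$ as a mixture of product densities $\prod_k\psi_k(y_{t,k})$ with $|\psi_k-1|\le1/10$. The ratio is then the same mixture of the products $\prod_k\Pi_{\theta,t,k}\psi_k$. By \eqref{pos} it is at least $2^{-(d+1)}$, which completes the induction.

It follows that $P^\pm_{\theta,T}$ is a joint density of $\theta$ and the path. Each of its transitions is a mixture of product densities with mean $\mu_t(\theta)$. The mixing law can be chosen measurably in the past, because the Fourier measures behind \eqref{mprop} are explicit sums and convolutions. Realize the mixing variable at time $t$ as a function of $\theta$, the past and an independent uniform variable, and draw all these uniforms in advance.

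Given $\theta$ and the uniforms for all stars, the process obeys \eqref{model} with conditionally independent, centred errors. The errors are bounded by $2$ and have Lebesgue densities at most $3/4$. The entries of $\tilde\Y_0$ are at most $2b$ in absolute value, so Assumption \ref{a:stab} holds too. We have thus defined two priors on $\PP$.

\textbf{Step IV. The data laws are close.}
By linearity, $P^+_{\theta,t}-P^-_{\theta,t}=2\gamma L_{\theta,t}$, where
\[
L_{\theta,0}=m_{\theta,0},\qquad L_{\theta,t}=\Pi_{\theta,t}[L_{\theta,t-1}-m_{\theta,t-1}+m_{\theta,t}].
\]
Say that a family $(u_\theta)$ \emph{represents $\Lambda_t$ to order $j$} if $\sum_\theta\pi(\theta)u_\theta=\Lambda_t[\pi]$ at every path, for all $\pi$ of degree at most $j$. In that case, for $\deg\pi\le j-1$,
\[
\sum_\theta\pi(\theta)\Pi_{\theta,t,k}u_\theta=\Lambda_t[\pi]-3y_{t,k}\av{\Lambda_t[(y_{t,k}-\mu_{t,k})\pi]}_{t,k}=\Lambda_t[\pi],
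\]
by \eqref{mart} and because $\mu_{t,k}$ is linear in $\theta$. Each operator therefore costs one order. If $L_{\cdot,t-1}$ represents $\Lambda_{t-1}$ to order $j\le n$, then by \eqref{mprop} the bracket defining $L_{\cdot,t}$ represents $\Lambda_t$ to order $j$. By induction, $L_{\cdot,t}$ represents $\Lambda_t$ to order $n-(d+1)t$.

At $t=T$ this order is zero. The densities $P^\pm=\sum_\theta P^\pm_{\theta,T}$ of the observed path hence satisfy $P^+-P^-=2\gamma\Lambda_T[1]$. By \eqref{small}, \eqref{scales} and $P^-\ge e^{-CT}$,
\[
\mathrm{KL}(P^+\|P^-)\le\av{(P^+-P^-)^2/P^-}\le e^{CT^2}\gamma^2\delta=e^{(C-2C_1)T^2}\delta^{2^T-1}\le\frac1{32N}
\]
for large $C_1$. Summing over stars and using Pinsker's inequality, the two laws of all the data are within $1/8$ in total variation. The prior means of $\bar\beta$ differ by $2\gamma N'/N$, and its prior variances are at most $1/N$. Since $\mathfrak h=N^{-\kappa_T}$, Lemma \ref{lem:test}(b) completes the proof. \hfill$\Box$

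\medskip
\noindent\textbf{Proof of Theorem \ref{thm:thr} and Remark \ref{rem:smooth}.}
For (i), use Schedule A with $\delta=1/e$. By \eqref{schedA}, $\VV\le4eD$ and
\[
\LL\le\sum_{k\ge1}(2+2^{k-1})\exp\{-\tfrac34(2^{k-1}-1)\}\le C.
\]
Take $J=1$ and $t_0=K_0$. If $T-1-K_0\ge\log_2\log N$, then $q_{T-1}\le e/N$, and Proposition \ref{prop:alpha} gives the result.

For (ii), Theorem \ref{thm:exact} gives $N^{1/2}\RR_T^\circ(\bar\beta)\ge\exp(2^{-T-1}\log N-CT^2)$. The first term in the exponent is at least $(\log\log N)^3/2$, while $T^2=O((\log\log N)^2)$.

For the remark, repeat the construction with each Fourier measure weighted by $(1+|z|)^{s(d+1)}$ at frequency $z$, and let constants depend on $s$. The weighted norm is still submultiplicative. As $\KK_0$ is smooth, the first bound in \eqref{kbound} becomes $e^{CT}h^{-1-s(d+1)}$. The last bound in \eqref{mprop} becomes $e^{CT^2}\mathfrak h^{-s'}$, where $s'=1+s(D+1)$. In Lemma \ref{lem:sep}, use the amplitude $(1+|z|)^{-s}/21$ in place of $1/21$; the weight compensates exactly for this change. The derivatives of orders $1,\dots,s$ of each $\psi_k$ are then at most $1/20$, and $\Pi_{\theta,t,k}$ adds a linear term of slope at most $2/5$.

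Take $\gamma=e^{-C_1T^2}\mathfrak h^{s'}$ and $\delta=N^{-1/\{1+(2^T-2)s'\}}$. Then $\gamma^2\delta=e^{-2C_1T^2}/N$ as before, and $N^{1/2}\gamma=e^{-C_1T^2}\delta^{-1/2}\to\infty$ in the range of (ii). The first case in the proof of Lemma \ref{lem:test}(b), which uses only the two priors, gives the claim. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:tau}.}
\textbf{Step I. Upper bound.} Since $|\tau|\le1/(1-\rho)$, we may assume $N$ is large. Take $t_1=m=\lceil C_2\log N\rceil$ with $C_2$ large. By Theorem \ref{thm:all} at level $\eta/4$, $|a-\alpha|\le CN^{-1/2}$ with probability at least $1-\eta/4$. For the analysis, replace $a$ by $\alpha$ off this event. It remains $\FF_{t_1}$-measurable.

Put $b_i=\beta_i/(1-a)$ and $\mathbf B=\diag(b_i)$. For large $N$ we have $|b_i|\le\rho_1:=2\rho/(1+\rho)<1$. Let $\ell^\top=N^{-1}\one^\top(I-\mathbf BW)^{-1}$ and $\tau(a)=\ell^\top\one/(1-a)$. The resolvent identity in the maximum row-sum norm gives $|\tau(a)-\tau|\le CN^{-1/2}$. The degree vector is left-invariant under $W$, so the entries of $\one^\top W^k$ are at most $D$. Hence $\max_i|\ell_i|\le C/N$.

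Write $\phi_{i,l}=\phi(S_{i,t}/h)$ and $\omega_{i,l}=\sqrt{n_i}\,\omega(S_{i,t}/h)/\{(1-a)h\}$, with $t=t_1+2l-1$. By \eqref{diff},
\begin{equation}\label{nudec}
\nu_{i,l}=\lambda(\phi_{i,l}b_i+\zeta_{i,l}+\chi_{i,l})u_{i,l-1},\qquad
\zeta_{i,l}=\omega_{i,l}\Delta\epsilon_{i,t+1},\quad\chi_{i,l}=\omega_{i,l}(\alpha-a)\Delta Y_{i,t}.
\end{equation}
Let $\varepsilon_0=(1-\rho_1)/4$ and $h=\varepsilon_0/(3M)$. Lemma \ref{lem:mom} gives $\|\chi_{i,l}\|_4\le CN^{-1/2}$, so $P(\max_{i,l}|\chi_{i,l}|>\varepsilon_0)\le Cm/N\le\eta/4$. We may therefore analyse the recursion in which $\chi_{i,l}$ is clipped to $[-\varepsilon_0,\varepsilon_0]$ in \eqref{nudec}.

The vector $u_{l-1}$ is $\FF_{t-1}$-measurable. Given $\FF_{t-1}$, $\zeta_{i,l}$ has mean zero and bounded variance, and $\phi_{i,l}$ has mean at least $1-\varepsilon_0$. Let $\sigma_l=\max_i\|u_{i,l}\|_2$. Expanding the square in \eqref{push} gives, for $\lambda\le1/2$,
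\begin{align*}
Eu_{i,l}^2&\le\{1-2\lambda(1-\varepsilon_0)\}Eu_{i,l-1}^2+\{2\lambda(\rho_1+\varepsilon_0)+C\lambda^2\}\sigma_{l-1}^2\\
&\le\{1-\lambda(1-\rho_1)+C\lambda^2\}\sigma_{l-1}^2 .
\end{align*}
For a small constant $\lambda$, we obtain $\sigma_l\le e^{-cl}$.

Since $\ell^\top\mathbf BW=\ell^\top-N^{-1}\one^\top$, we have $\ell^\top\one=1+\ell^\top\mathbf Bu_0$. The same identity, with \eqref{push} and \eqref{nudec}, gives
\[
N^{-1}\one^\top\nu_l=\ell^\top\mathbf B(u_{l-1}-u_l)+\lambda\sum_i\ell_i(\zeta_{i,l}+\chi_{i,l})u_{i,l-1}.
\]
Summing over $l$,
\[
(1-a)\{\hat\tau-\tau(a)\}=-\ell^\top\mathbf Bu_m+\lambda\sum_{l=1}^m\sum_i\ell_i(\zeta_{i,l}+\chi_{i,l})u_{i,l-1}.
\]
The first term has mean absolute value at most $Ce^{-cm}\le CN^{-1/2}$. For each $l$, the inner sum has mean absolute value at most $CN^{-1/2}\sigma_{l-1}$, by Lemma \ref{lem:var} for $\zeta$ and the Cauchy--Schwarz inequality for $\chi$. As $\sum_l\sigma_l\le C$, Markov's inequality proves the upper bound.

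\textbf{Step II. Lower bound.} Let $\alpha=0$, $\mathbf f=0$, $\Y_0=0$ and $b=1/6$. Each centre $i$ has a coefficient $\beta_i\in[0,b]$, and one chosen neighbour $j$ of it has $\beta_j=b$. All other coefficients vanish. Given the past, draw the $Y_{k,t}$ independently with Lebesgue densities $(1+3\beta_kx_{k,t-1}y)/2$ on $[-1,1]$. These models lie in $\PP$. Since $x_{k,0}=0$, the likelihood is a polynomial of degree at most $T-1$ in each $\beta_i$.

Draw the coefficients of the centres independently. The first prior gives mass $2^{1-T}\binom Tk$ to $kb/T$ for $T-k$ even, and the second does so for $T-k$ odd. The difference of the two expectations of a smooth function $F$ is a multiple of its $T$th finite difference. It equals $2^{1-T}(b/T)^TF^{(T)}(z)$ for some $z\in[0,b]$. The two laws of the data therefore coincide.

The vector $u=(I-G_1)^{-1}\one$ has $u_k=1$ wherever $\beta_k=0$. For each chosen pair, solving the two remaining equations gives
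\[
u_i=1+\frac{\beta_i(1+b/n_i)}{1-\beta_ib/(n_in_j)},\qquad u_j=1+b+\frac{b(u_i-1)}{n_j}.
\]
Thus $u_i+u_j\in[2,3]$ is a power series in $\beta_i$ with nonnegative coefficients. Its $T$th derivative on $[0,b]$ is at least $T!(b/D^2)^{T-1}$. The prior means of $\tau$ therefore differ by at least $e^{-CT}$, and its prior variances are at most $1/N$. Apply Lemma \ref{lem:test}(b). \hfill$\Box$

\subsection{Auxiliary Propositions and Lemmas}
Assumptions \ref{a:net}--\ref{a:stab} are in force throughout.

\begin{lemma}\label{lem:mom}
(a) For all $t$, $\max_i\|\tilde Y_{i,t}\|_4\le M/(1-\rho)$ and $\bar E\{n_i(W\tilde\Y_t)_i^2\}\le M^2/(1-\rho)^2$.

(b) For any $\FF_{t-1}$-measurable unit vector $(u,v)$, the conditional density of $u\Delta Y_{i,t}+vS_{i,t}$ given $\FF_{t-1}$ is at most $\sqrt2M$. In particular, this variable lies in $[-h,h]$ with conditional probability at most $3Mh$.
\end{lemma}
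\begin{proof}
(a) We have $\tilde\Y_{t+1}=G_1\tilde\Y_t+\epsilon_{t+1}$, and the absolute row sums of $G_1$ are at most $\rho$. Minkowski's inequality and induction give the first bound. For a random vector $v$, let $\|v\|_*^2=\bar E(n_iv_i^2)$. Jensen's inequality and the symmetry of $A$ give
\[
\sum_in_i(Wv)_i^2\le\sum_i\sum_{j\sim i}v_j^2=\sum_jn_jv_j^2,
\]
so $\|Wv\|_*\le\|v\|_*$. Conditional independence gives $\|W\epsilon_t\|_*\le M$. Since $WG_1=\{\alpha I+W\diag(\beta_i)\}W$, it follows that $\|W\tilde\Y_{t+1}\|_*\le\rho\|W\tilde\Y_t\|_*+M$. Induction gives the second bound.

(b) We use Theorem 1.2 of \citet{RV15}: if independent real variables have densities bounded by $M$, then any linear combination of them whose coefficient vector has unit length has density bounded by $\sqrt2M$. Up to an $\FF_{t-1}$-measurable shift, our variable is $u\epsilon_{i,t}+vn_i^{-1/2}\sum_{j\sim i}\epsilon_{j,t}$. Its coefficient vector has unit length because $A_{ii}=0$.
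\end{proof}

\begin{lemma}\label{lem:var}
Let $b_i$ be $\FF_{t-1}$-measurable and square integrable, let $0<h\le1$, and put $v_i=b_ih^{-1}\omega(S_{i,t}/h)$. For $s\in\{t,t+1\}$, we have $E(v_i\epsilon_{i,s}\mid\FF_{s-1})=0$ and
\[
E\Big(\sum_iv_i\epsilon_{i,s}\Big)^2\le C\min(n_{\max}h^{-1},h^{-4})\sum_iEb_i^2 .
\]
\end{lemma}
\begin{proof}
Since $\int\omega^2=8/3$, Lemma \ref{lem:mom}(b) gives $E(v_i^2\mid\FF_{t-1})\le Cb_i^2/h$. This settles the case $s=t+1$, in which the $v_i$ are $\FF_{s-1}$-measurable.

For $s=t$, condition on $\FF_{t-1}$ and drop the time index. The variable $v_i$ is a function of $(\epsilon_j)_{j\sim i}$, so it is independent of $\epsilon_i$. Hence $v_i\epsilon_i$ has mean zero and second moment at most $Cb_i^2/h$. If $i\ne j$ are not adjacent, then $v_iv_j\epsilon_j$ does not involve $\epsilon_i$, and the cross term vanishes. Bounding each remaining cross term by the mean of the two second moments gives the bound $Cn_{\max}h^{-1}\sum_ib_i^2$.

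For the other bound, let $i\sim j$, and let $v_i^{(j)}$ be $v_i$ with $\epsilon_j$ replaced by zero. Then
\[
E(v_iv_j\epsilon_i\epsilon_j)=E\{(v_i-v_i^{(j)})(v_j-v_j^{(i)})\epsilon_i\epsilon_j\},
\]
because in each of the three additional terms $\epsilon_i$ or $\epsilon_j$ is independent of the other factors. As $\omega$ is $1$-Lipschitz, $|v_i-v_i^{(j)}|\le|b_i\epsilon_j|/(h^2\sqrt{n_i})$. The cross term is therefore at most $M^4h^{-4}(b_i^2/n_i+b_j^2/n_j)/2$ in absolute value. Its sum over ordered adjacent pairs is at most $M^4h^{-4}\sum_ib_i^2$.
\end{proof}

\begin{proposition}\label{prop:stick}
Suppose $\lambda_t=0$ for $t\le t_0$. For any square integrable, $\FF_{t_0}$-measurable $g_1,\dots,g_N$,
\[
E(r_{i,t}\mid\FF_{t_0})\le q_t,\qquad E\Big(\sum_ig_i\xi_i\Big)^2\le C\VV\sum_in_iEg_i^2,\qquad E|g_iH_i|\le C\LL\sqrt{n_i}\,\|g_i\|_{4/3}.
\]
\end{proposition}
\begin{proof}
We have $0\le r_{i,t}\le1$. Lemma \ref{lem:mom}(b) gives $E\{\phi(S_{i,t}/h_t)\mid\FF_{t-1}\}\ge1-p_t$, and the first bound follows from \eqref{inst}.

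Apply Lemma \ref{lem:var} at each $t>t_0$ with $b_i=g_i\lambda_tr_{i,t-1}\sqrt{n_i}$, for which $Eb_i^2\le\lambda_t^2q_{t-1}n_iEg_i^2$. Both $\sum_t\sum_ig_iZ_{i,t}\epsilon_{i,t}$ and $\sum_t\sum_ig_iZ_{i,t}\epsilon_{i,t+1}$ are sums of martingale differences in $t$. Adding variances within each sum gives the second bound.

Given $\FF_{t-1}$, the variables $S_{i,t}$ and $\Delta Y_{i,t}$ are independent. Also $h^{-1}|\omega(s/h)|\le\min(h^{-1},|s|^{-1})$, so $E\{h_t^{-1}|\omega(S_{i,t}/h_t)|\mid\FF_{t-1}\}\le C\log(e/p_t)$. By H\"older's inequality,
\[
E|g_iZ_{i,t}\Delta Y_{i,t}|\le C\lambda_t\sqrt{n_i}\log(e/p_t)\,\|g_ir_{i,t-1}\|_{4/3}\|\Delta Y_{i,t}\|_4 .
\]
The first bound gives $\|g_ir_{i,t-1}\|_{4/3}\le q_{t-1}^{3/4}\|g_i\|_{4/3}$. Use Lemma \ref{lem:mom}(a) and sum over $t$.
\end{proof}

\begin{proposition}\label{prop:alpha}
Suppose $t_0=JK\le T-1$, $\lambda_t=0$ for $t\le t_0$, and $\LL\le\LL_0$. There are $K_0$ and $C$, depending only on $M,\rho,\eta,\LL_0$, such that for $K\ge K_0$, with probability at least $1-\eta$,
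\[
|\hat\alpha-\alpha|\le C\varepsilon,\qquad|\hat\beta(\hat\alpha)-\bar\beta|\le C\sqrt{\bar n}\,\varepsilon,\qquad\text{where }\varepsilon=\sqrt{(J^{-1}+\VV)/N}+q_{T-1}.
\]
\end{proposition}
\begin{proof}
Consider one block of \eqref{kacz}. Lemma \ref{lem:mom}(a) gives $\bar E|X_t|^2\le C$. The vector $e_t$ is orthogonal to $X_t$, also for $t=s$, and
\[
|e_{t-1}|^2-|e_t|^2=(e_{t-1}^\top X_t)^2/|X_t|^2 .
\]
As $|X_t|\ge1$, the squared weights in the block sum to at most $1$ before the final adjustment, and to at most $4$ after it.

Let $\tilde e$ consist of the last two coordinates of $e_{t-1}$. Orthogonality to $X_{t-1}$ gives $|e_{t-1}|\le|\tilde e||X_{t-1}|$ and $e_{t-1}^\top X_t=\tilde e^\top(\Delta Y_{i,t},S_{i,t})^\top$. By Lemma \ref{lem:mom}(b), $|e_{t-1}^\top X_t|\ge|\tilde e|/(6M)$ with conditional probability at least $1/2$. Restricting further to $|X_{t-1}|,|X_t|\le R$ and using Chebyshev's inequality,
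\[
\bar E(|e_{t-1}|^2-|e_t|^2)\ge\frac{\frac12\bar E|e_{t-1}|^2-CR^{-2}}{36M^2R^4}.
\]
The left sides sum to at most one over the block, and $|e_t|$ is nonincreasing. Taking $R=K^{1/6}$ gives $\bar E|e_{s+K}|^2\le C(R^4/K+R^{-2})\le CK^{-1/3}$.

After the adjustment, $\sum_tw_{i,t}X_t=e_s-e'$, where $e'$ has first coordinate zero and $|e'|\le2|e_{s+K}||X_{s+K}|$. Since $|e_{s+K}|\le1$, we have $\bar E|e'|^2\le C$, and H\"older's inequality gives $(\bar E|e'|^{4/3})^{3/4}\le CK^{-1/12}$. The vector $(0,1-V_i,-\sqrt{n_i}g_i)^\top$ is the average of $e'$ over the blocks, so it obeys the same two bounds.

Next, $Q_i=\alpha V_i+\beta_ig_i+\zeta_i$ with $\zeta_i=J^{-1}\sum_tw_{i,t}\epsilon_{i,t+1}$. Each $w_{i,t}$ is $\FF_t$-measurable, so $E(N^{-1}\sum_i\zeta_i)^2\le4M^2/(NJ)$. By \eqref{dec}, equation \eqref{alphahat} reads
\[
(a-\alpha)\Gamma=\frac1N\sum_i(\zeta_i-g_i\xi_i+g_i\beta_ir_{i,T-1}),\qquad\Gamma=\frac1N\sum_i(V_i-g_iH_i).
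\]
By Proposition \ref{prop:stick}, the right side of the equation has mean absolute value at most $C\varepsilon$, and $E|\Gamma-1|\le C(1+\LL_0)K^{-1/12}$. For large $K_0$, Markov's inequality gives $\Gamma\ge1/2$ and $|\hat\alpha-\alpha|\le C\varepsilon$ with probability at least $1-\eta/2$. The same proposition gives
\[
E|\hat\beta(\alpha)-\bar\beta|\le C\sqrt{\bar n}\,\varepsilon,\qquad E\Big|\frac1N\sum_iH_i\Big|\le C\LL_0\sqrt{\bar n}.
\]
The second claim follows from \eqref{dec} and two more uses of Markov's inequality.
\end{proof}

For a function $u$ on $[-1,1]^{d+1}$, let $\|u\|_{\mathrm F}$ be the infimum of the total variation of the complex measures $\nu$ on $\R^{d+1}$ for which $u(y)=\int e^{\mathrm iz^\top y}\nu(dz)$ on the cube. This norm dominates the supremum norm, and convolution shows that it is submultiplicative. By Fourier inversion, a smooth compactly supported function on $\R$, composed with an affine function of $y$, has norm bounded independently of that affine function. In particular, the coordinate functions have bounded norm.

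\begin{lemma}\label{lem:sep}
Let $d\ge1$, and let $u$ be real with $\av u=0$ and $\|u\|_{\mathrm F}<c_d:=2\cdot42^{-(d+1)}$. Then $1+u$ is a mixture of product densities $\prod_{k=0}^d\psi_k(y_k)$ with $|\psi_k-1|\le1/10$.
\end{lemma}
\begin{proof}
Take real parts in the polar decomposition of a representing measure. This gives $u(y)=c_dE\cos(z^\top y+\varphi)$ for a random pair $(z,\varphi)$, with any spare probability placed at $(0,\pi/2)$. Given this pair, let $\varphi_0,\dots,\varphi_d$ be uniform on the circle subject to having sum $\varphi$ modulo $2\pi$. Expand
\[
\prod_{k=0}^d\Big\{1+\frac1{21}\cos(z_ky_k+\varphi_k)\Big\}
\]
in the exponentials $\prod_ke^{\mathrm is_k(z_ky_k+\varphi_k)}$, with $s_k\in\{-1,0,1\}$. Averaging over the phases removes every term except those with all $s_k$ equal. The expectation of the product is therefore $1+c_dE\cos(z^\top y+\varphi)=1+u(y)$. Divide each factor by its average and absorb these averages in the mixing measure, whose total mass becomes $\av{1+u}=1$. The normalized factors lie in $[10/11,11/10]$.
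\end{proof}

\begin{lemma}\label{lem:test}
Let $\psi$ be $\bar\beta$ or $\tau$.

(a) $\RR_T^\circ(\psi)\ge c\sqrt{\bar n/(NT)}$ for every $T\ge1$.

(b) Suppose two priors on $\PP$, both with $\alpha=0$, give data laws within $1/8$ in total variation. Suppose also that the prior means of $\psi$ differ by at least $2\varsigma$ and that its prior variances are at most $1/N$. Then $\RR_T^\circ(\psi)\ge c\varsigma/\sqrt T$.
\end{lemma}
\begin{proof}
(a) Take $\alpha=0$, $\mathbf f=0$, $\Y_0=0$ and i.i.d.\ standard normal errors, and let $s=N\bar n$. Under $P_0$ all $\beta_i$ vanish, and under $P_1$ we set $\beta_i=\frac14\min(1,n_i/\sqrt{Ts})$. Then
\[
\mathrm{KL}(P_0\|P_1)\le\frac T2\sum_i\frac{\beta_i^2}{n_i}\le\frac1{32},
\]
so the total variation distance is at most $1/8$.

Let $\mathcal I=\{i:n_i>\sqrt{Ts}\}$. If $|\mathcal I|\ge\frac12\sqrt{s/T}$, then $\sum_i\beta_i\ge\frac18\sqrt{s/T}$. Otherwise, counting edges gives $\sum_{i\in\mathcal I}n_i\le|\mathcal I|^2+\sum_{i\notin\mathcal I}n_i$, with $|\mathcal I|^2\le s/4$. Then $\sum_{i\notin\mathcal I}n_i\ge3s/8$ and $\sum_i\beta_i\ge\frac3{32}\sqrt{s/T}$. In both cases, under $P_1$ we have $\bar\beta\ge\frac3{32}\sqrt{\bar n/(NT)}$ and $\tau\ge1+\bar\beta$, whereas $(\bar\beta,\tau)=(0,1)$ under $P_0$. An interval shorter than the separation, with coverage $3/4$ under both laws, would force a total variation distance of at least $1/2$.

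(b) First let $\varsigma\ge8N^{-1/2}$. By Chebyshev's inequality, $\psi$ is within $\varsigma/2$ of its prior mean with probability at least $15/16$. If $\RR_T^\circ(\psi)<\varsigma/2$, some estimator is at distance less than $\varsigma$ from the prior mean with probability at least $11/16$, under each prior. These two events are disjoint, so the total variation distance is at least $3/8$, a contradiction. Hence $\RR_T^\circ(\psi)\ge\varsigma/2$. If instead $\varsigma<8N^{-1/2}$, part (a) gives $\RR_T^\circ(\psi)\ge c(NT)^{-1/2}\ge c\varsigma/(8\sqrt T)$.
\end{proof}

\end{document}
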